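\documentclass[pra,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{threat}{Threat Model}

\begin{document}
\title{Robust Quantum PCA Without Hamiltonian Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Principal component analysis can be protected against poisoned data by building the covariance matrix from medians. Wiebe and Kumar showed that a quantum computer can sample the spectrum of this matrix, when it is sparse, at a cost independent of the dimension, and that poisoning changes the matrix only slightly. Here we give a short proof of their theorem with the same query bound. The main observation is that the matrix has only a few significant rows, which can be found by measuring the training states. We can therefore write down a classical approximation to it, and no simulation or phase estimation of the matrix is needed. The proof controls the sampling error in total variation, and also gives a classical algorithm with the same query bound under sample-and-query access. Two assumptions that are used in the original proof but absent from its statement are made explicit, and we show that the theorem is false without them.
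\end{abstract}
\maketitle

\section{Introduction}

Principal component analysis (PCA) is often applied to data that an attacker can influence. A few well-chosen training vectors can dominate an average, and a standard defence is to use medians in its place~\cite{hampel}. This defence does not fit the usual quantum algorithm for PCA~\cite{lmr}, which depends on the covariance matrix being a mixture of the training states.

Wiebe and Kumar~\cite[Theorem 5]{wk} overcame this obstacle by treating the median covariance matrix $\bM$ as a sparse Hamiltonian. They compute its entries in superposition, extend Taylor-series simulation~\cite{taylor} to entries that are only probably correct, bound the motion of the eigenvectors by perturbation theory, and then apply phase estimation. We know of no other published proof. Block-encoding methods~\cite{lc,gslw} can shorten the simulation step. That route still needs a coherent encoding of $\bM$ built from noisy entries, a simulation or quantum walk built from the encoding, and phase estimation on the result.

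Our aim is to remove all three stages. Since the training vectors have unit norm, only $O(1/\eta)$ coordinates can have mean square of order $\eta$ or more, and every entry of $\bM$ larger than $\eta$ lies in the row or column of such a coordinate. We find these coordinates by sampling, estimate the relevant entries one at a time, and measure the input in the eigenbasis of the matrix so obtained. The only quantum algorithm that the proof imports is amplitude estimation~\cite{bhmt}.

The ingredients have precedents. Johnstone and Lu~\cite{jl} select coordinates of large variance in sparse PCA. Sampling by squared length is due to Frieze, Kannan and Vempala~\cite{fkv}, and Tang~\cite{tang} used it to dequantize ordinary quantum PCA, which is the work closest in spirit to ours. Quantum bisection for a median goes back to Grover~\cite{grover} (see also~\cite{nw}), and the use of two nested amplitude estimations for an entry of $\bM$ comes from~\cite{wk}. Our last lemma uses von Neumann's pointer model of measurement~\cite{vn}, with the sine-shaped window familiar from phase estimation~\cite{hhl}. What we add is the observation that squared-length sampling locates the large entries of a matrix of medians, and that this is enough to reach the bound of~\cite{wk}.

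\section{Data Access and Adversaries}

The training data are unit vectors $x_j\in\mathbb{R}^n$. As in~\cite{wk}, a query is a possibly controlled use of a self-adjoint unitary with
\[
U\ket{j}\ket{0}=\ket{j}\ket{x_j}.
\]
We write $X=(X_1,\dots,X_n)$ for the vector $x_j$ at a random index $j$, and call its law the data distribution. Drawing $j$, classically or in superposition, costs no queries. Nothing below depends on the size of the index set, so the data distribution may be finite or continuous.

\begin{threat}\label{threat}
The adversary replaces the law of $X$ by the law of another random vector $X'$ of norm at most one. The two laws have total variation distance at most $\alpha<1/2$. Equivalently, they can be coupled so that $\Pr(X\ne X')\le\alpha$.
\end{threat}

A matrix is $d$--sparse if it is supported on a symmetric pattern with at most $d$ positions in each row. As in~\cite[Lemmas 16 and 17]{wk}, the positions in a row can be looked up, at one query each. We write $\|\cdot\|$ for the spectral norm. By Gershgorin's theorem, a symmetric matrix $A$ with at most $r$ nonzero entries per row obeys
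\begin{equation}\label{eq:rows}
\|A\|\le r\max_{k,\ell}|A_{k\ell}|.
\end{equation}

\section{Robust Quantum PCA}

A median of a real random variable $Z$ is a number $m$ with $\Pr(Z\le m)\ge 1/2$ and $\Pr(Z\ge m)\ge1/2$.

\begin{definition}
The robust PCA matrix $\bM$ is given by
\[
m_k={\rm median}(X_k),\qquad Z_{k\ell}=(X_k-m_k)(X_\ell-m_\ell),\qquad \bM_{k\ell}={\rm median}(Z_{k\ell}).
\]
\end{definition}

A median is stable when there is enough probability on both sides of it.

\begin{definition}
A variable $Z$ with median $m$ is $L$--regular if, for $0\le s<1/2$,
\[
\Pr(Z\le m+Ls)\ge \tfrac12+s\qquad\text{and}\qquad \Pr(Z\ge m-Ls)\ge \tfrac12+s.
\]
\end{definition}

This holds whenever the inverse cumulative distribution function $Q$ is $L$--Lipschitz, which is the condition used in~\cite{wk}, because $\Pr(Z\le Q(u))\ge u$ and $\Pr(Z\ge Q(u))\ge 1-u$. Unlike that condition, regularity can also hold for nonconstant finite data. The following extension of~\cite[Lemma 4]{wk} handles both the adversary and the errors of our algorithm.

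\begin{lemma}\label{lem:stable}
Let $Z$ be $L$--regular with median $m$, let $\Pr(|Z-Z'|>h)\le\beta$, and let $t\ge0$ satisfy $\beta+t<1/2$. Then
\begin{align*}
\Pr(Z'\le y)\ge\tfrac12-t&\quad\Longrightarrow\quad m\le y+h+L(\beta+t),\\
\Pr(Z'\ge y)\ge\tfrac12-t&\quad\Longrightarrow\quad m\ge y-h-L(\beta+t).
\end{align*}
In particular, every median of $Z'$ is within $h+L\beta$ of $m$.
\end{lemma}
\begin{proof}
In the first case $\Pr(Z\le y+h)\ge 1/2-t-\beta$. For $\beta+t<s<1/2$ we also have $\Pr(Z\ge m-Ls)\ge1/2+s$. These two events must intersect, so $m-Ls\le y+h$. Now let $s$ decrease to $\beta+t$. The second case is symmetric, and the last claim is the case $t=0$.
\end{proof}

We can now state the theorem.

\begin{theorem}\label{thm:main}
Let $\bM$ be $d$--sparse, and let the variables $X_k$ and $Z_{k\ell}$ be $L$--regular for a constant $L$.
\begin{enumerate}
\item Let $0<\lambda,\Lambda\le1$. Let $E_1,E_2,\dots$ be the distinct eigenvalues of $\bM$ in the support of an input state $\ket{x}$, with spectral projectors $\Pi_i$, and suppose that they are at least $\lambda$ apart. With one copy of $\ket{x}$ and
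\[
O\!\left(\frac{d^4}{\Lambda^3\lambda^3}\log^2\frac{2d^2}{\lambda\Lambda}\right)
\]
queries, one can sample a number $E'$ such that for every $i$
\[
\Big|\Pr\big(|E'-E_i|<\lambda/2\big)-\bra{x}\Pi_i\ket{x}\Big|\le\Lambda .
\]
In fact $E'$ is within total variation distance $\Lambda$ of the outcome of an exact measurement of $\bM$ plus independent noise of magnitude less than $\lambda/2$.
\item Under Threat Model~\ref{threat}, the robust PCA matrix $\bM'$ of the poisoned data obeys $|\bM_{k\ell}-\bM'_{k\ell}|\le5\alpha L$ for all $k,\ell$. If $\bM'$ has the same sparsity pattern as $\bM$, then
\[
\|\bM-\bM'\|\le 5\alpha Ld\le5\alpha L(d+2).
\]
\end{enumerate}
\end{theorem}

The algorithm has three steps, which are analyzed in Appendix~\ref{app:proof}.
\begin{enumerate}
\item Measure random training states in the computational basis and keep the frequent outcomes.
\item Estimate the entries of $\bM$ in those rows and columns. Set the other entries to zero and call the result $\tM$.
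\item Measure the known observable $\tM$ on $\ket{x}$ and add a little noise to the outcome.
\end{enumerate}

A few remarks relate this statement to the one in~\cite{wk}.
\begin{enumerate}
\item The Lipschitz assumption is stated there for the components of the data. It is also used for the products $Z_{k\ell}$, when Corollary 15 of that paper applies its median algorithm to them. Appendix~\ref{app:examples} shows that both parts of Theorem~\ref{thm:main} fail if only the $X_k$ are constrained.
\item The norm bound is derived there from an inequality for two matrices with a common sparsity pattern, given in the proof of Lemma 16. Appendix~\ref{app:examples} shows that the bound fails if $\bM'$ is unrestricted. If $\bM'$ is $d$--sparse on a different pattern, Eq.~\eqref{eq:rows} gives $10\alpha Ld$.
\item The input need not be a training vector, and the eigenvalues need not be simple. Taking $\lambda\le1$ loses only a constant factor, since $\|\bM\|\le20$ by Lemma~\ref{lem:small}. The factor $2$ in the logarithm only keeps it positive.
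\end{enumerate}

\section{Conclusion}

We have shown that the query bound for robust quantum PCA follows from the fact that a sparse median covariance matrix of unit vectors is close to a small matrix that is easy to locate. All queries are spent on learning that matrix, so further input states can be measured with no more access to the training data. The same argument works classically when the entries of the data can be read and sampled (Corollary~\ref{cor:classical}), so the bound offers no exponential advantage over that model. This does not exclude an advantage when the training states come from a quantum process. We have not tried to optimize the powers of $d$, $\lambda$ and $\Lambda$, and it would be interesting to determine the best ones.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We begin with the observation that drives the proof. Measuring a random training state in the computational basis takes one query and gives the outcome $k$ with probability $p_k=\mathbb{E}X_k^2$.

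\begin{lemma}\label{lem:small}
For all $k,\ell$ we have $|\bM_{k\ell}|\le20\sqrt{p_kp_\ell}$. In particular the Frobenius norm of $\bM$ is at most $20$.
\end{lemma}
\begin{proof}
An interval of probability greater than $1/2$ contains every median. By Markov's inequality $|X_k|\le\sqrt{5p_k}$ with probability at least $4/5$, so $|m_k|\le\sqrt{5p_k}$. Hence $|Z_{k\ell}|\le2\sqrt{5p_k}\cdot2\sqrt{5p_\ell}$ with probability at least $3/5$. The last claim follows from $\sum_kp_k=1$.
\end{proof}

Next we estimate a single entry. Amplitude estimation~\cite[Theorem 12]{bhmt} runs a circuit and its inverse $O(T)$ times. With probability at least $8/\pi^2$, it returns the circuit's acceptance probability $a$ to within $2\pi\sqrt{a(1-a)}/T+\pi^2/T^2$. Taking the median of independent repetitions gives error at most $t$, with failure probability at most $\delta\le 1/2$, from $O(t^{-1}\log(1/\delta))$ runs. The circuit may contain coin tosses and measurements, since these can be deferred.

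We also use the following fact about $g(a,b,c,e)=(a-b)(c-e)$, whose partial derivatives on $[-1,1]^4$ are at most $2$ in magnitude:
\begin{equation}\label{eq:product}
|g(v)-g(v')|\le2\|v-v'\|_1\qquad\text{for }v,v'\in[-1,1]^4 .
\end{equation}

\begin{lemma}\label{lem:entry}
Under the assumptions of Theorem~\ref{thm:main}, any given $\bM_{k\ell}$ can be estimated to within $\eta\le1$, with failure probability at most $\delta\le1/2$, using $O(\eta^{-2}\log^2\frac1{\eta\delta})$ queries.
\end{lemma}
\begin{proof}
We may assume $L\ge1$. First let $Z$ be any $L$--regular variable with median $m\in[-4,4]$, and suppose that we can sample $Z'$ with $\Pr(|Z-Z'|>h)\le h/L$, where $0<h<1/4$. We maintain an interval $[y-w,y+w]$ containing $m$, starting from $y=0$ and $w=4$.

While $w\ge5h$, estimate $\Pr(Z'\le y)$ to within $t=w/(16L)$. If the estimate is at least $1/2$, Lemma~\ref{lem:stable} gives
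\[
m\le y+2h+w/16\le y+w/2,
\]
and we replace $(y,w)$ by $(y-w/4,\,3w/4)$. Otherwise it gives $m\ge y-w/2$, and we replace $(y,w)$ by $(y+w/4,\,3w/4)$. After $R=O(\log(1/h))$ rounds we know $m$ to within $5h$. Allow each round failure probability $\delta/(3R)$. The values of $1/t$ form a geometric series with sum $O(1/h)$, so the search uses the sampler $O(h^{-1}\log\frac1{h\delta})$ times and fails with probability at most $\delta/3$.

Now set $h=\eta/120$. Given $j$, one query prepares $(\ket0\ket k+\ket1\ket{x_j})/\sqrt2$, whose first qubit is found in the state $\ket{+}$ with probability $(1+(x_j)_k)/2$. Drawing $j$ and applying amplitude estimation therefore samples $\tilde X_k\in[-1,1]$ with
\[
\Pr(|\tilde X_k-X_k|>h)\le h/L,
\]
using $O(h^{-1}\log(1/h))$ queries. Two searches give $\tilde m_k$ and $\tilde m_\ell$ within $5h$ of $m_k$ and $m_\ell$, and we clip them to $[-1,1]$.

Finally, sample $Z'=(\tilde X_k-\tilde m_k)(\tilde X_\ell-\tilde m_\ell)$ with the same $j$ in both factors. By Eq.~\eqref{eq:product}, $|Z'-Z_{k\ell}|\le24h$ except with probability $2h/L$. A third search, with $24h$ in place of $h$, finds $\bM_{k\ell}$ to within $120h=\eta$. Multiplying the number of samples by their cost gives the bound.
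\end{proof}

Together these lemmas let us learn the whole matrix.

\begin{lemma}\label{lem:learn}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\epsilon\le1$ and $0<\delta\le1/2$. With $O(d^4\epsilon^{-3}\log^2\frac d{\epsilon\delta})$ queries one can list the $O(d^2/\epsilon)$ nonzero entries of a symmetric matrix $\tM$ such that $\|\bM-\tM\|\le\epsilon$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Put $\eta=\epsilon/d$ and $\tau=\eta/20$. Draw $T=\lceil(8/\tau)\ln\frac2{\tau\delta}\rceil$ samples from $(p_k)$, and let $S$ be the set of outcomes seen at least $\tau T/2$ times. Then $|S|\le2/\tau$. At most $1/\tau$ indices have $p_k\ge\tau$, and by the Chernoff bound each is missed with probability at most $e^{-\tau T/8}\le\tau\delta/2$. So $S$ contains all of them with probability at least $1-\delta/2$.

The pattern has at most $2d/\tau$ unordered pairs $\{k,\ell\}$ that meet $S$. For each, let $\tM_{k\ell}=\tM_{\ell k}$ be the estimate from Lemma~\ref{lem:entry}, with error $\eta$ and failure probability $\tau\delta/(4d)$. Set all other entries to zero. At the remaining positions of the pattern we have $p_k,p_\ell<\tau$, so $|\bM_{k\ell}|\le\eta$ by Lemma~\ref{lem:small}. Thus, with probability at least $1-\delta$, every entry of $\bM-\tM$ is at most $\eta$ in magnitude, and Eq.~\eqref{eq:rows} gives $\|\bM-\tM\|\le\epsilon$. The cost is dominated by the $O(d/\eta)$ estimates, each of which uses $O(\eta^{-2}\log^2\frac d{\epsilon\delta})$ queries.
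\end{proof}

It remains to compare measurements of $\bM$ and $\tM$. Adding noise lets us do so without following any eigenvectors. Let $\phi(y)=\sqrt{2/\lambda}\cos(\pi y/\lambda)$ for $|y|<\lambda/2$, and let $\phi(y)=0$ elsewhere. Then $\|\phi\|_{L^2}=1$ and $\|\phi'\|_{L^2}=\pi/\lambda$.

\begin{lemma}\label{lem:measure}
For Hermitian $A$, let $P_A$ be the law obtained by measuring $A$ on $\ket x$ and adding independent noise with density $\phi^2$. The total variation distance between $P_A$ and $P_B$ is at most $\pi\|A-B\|/\lambda$.
\end{lemma}
\begin{proof}
The density of $P_A$ is $\|\psi_A(y)\|^2$, where $\psi_A(y)=\phi(y-A)\ket x$. By the Cauchy--Schwarz inequality the distance is at most
\[
\frac12\int\|\psi_A(y)-\psi_B(y)\|\,\big(\|\psi_A(y)\|+\|\psi_B(y)\|\big)\,\mathrm{d}y\le\|\psi_A-\psi_B\|_{L^2}.
\]
The unitary Fourier transform of $\psi_A$ is $\hat\phi(t)e^{-itA}\ket x$. Plancherel's theorem and the bound $\|e^{-itA}-e^{-itB}\|\le|t|\,\|A-B\|$ therefore give
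\[
\|\psi_A-\psi_B\|_{L^2}\le\|A-B\|\,\|t\hat\phi(t)\|_{L^2}=\|A-B\|\,\|\phi'\|_{L^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, apply Lemma~\ref{lem:learn} with $\epsilon=\Lambda\lambda/(2\pi)$ and $\delta=\Lambda/2$, which uses the stated number of queries. Then sample $E'$ from $P_{\tM}$. This takes no queries, because $\tM$ is known. By Lemma~\ref{lem:measure}, the law of $E'$ is within $\pi\epsilon/\lambda+\delta=\Lambda$ of $P_{\bM}$. The intervals $(E_i-\lambda/2,E_i+\lambda/2)$ are disjoint, so $P_{\bM}$ gives the $i$th of them probability exactly $\bra x\Pi_i\ket x$.

For part 2, couple the data so that $\Pr(X\ne X')\le\alpha$, and mark the poisoned quantities with primes. Lemma~\ref{lem:stable} gives $|m_k-m'_k|\le\alpha L$ for every $k$. On the event $X=X'$, Eq.~\eqref{eq:product} then gives $|Z_{k\ell}-Z'_{k\ell}|\le4\alpha L$. A second use of Lemma~\ref{lem:stable} yields $|\bM_{k\ell}-\bM'_{k\ell}|\le5\alpha L$, and Eq.~\eqref{eq:rows} gives the norm bound.
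\end{proof}

The proof also has a classical consequence, in the access model of~\cite{tang}.

\begin{corollary}\label{cor:classical}
Suppose that one query reads an entry of $x_j$ or of $x$, or samples $k$ with probability $(x_j)_k^2$. Then a classical algorithm achieves part 1 of Theorem~\ref{thm:main} with $O\big(d^4\Lambda^{-3}\lambda^{-3}\log\frac{2d^2}{\lambda\Lambda}\big)$ queries.
\end{corollary}
\begin{proof}
The samplers in Lemma~\ref{lem:entry} now cost $O(1)$ queries. Estimating each probability in the search by an empirical frequency gives an entry in $O(\eta^{-2}\log\frac1{\eta\delta})$ queries, and Lemma~\ref{lem:learn} proceeds as before. The matrix $\tM$ vanishes outside a principal submatrix of order $O(d^2/\epsilon)$. To sample $P_{\tM}$, diagonalize that submatrix, read the corresponding entries of $x$, and assign the remaining weight of $x$ to the eigenvalue $0$.
\end{proof}

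\section{Necessity of the Assumptions}\label{app:examples}

These examples are not used in the proof. In both, we use the fact that a law on an interval has an $L$--Lipschitz inverse distribution function if it gives each subinterval probability at least its length divided by $L$. For a uniform angle $\Theta$, the density of $\cos\Theta$ is at least $1/\pi$ on $[-1,1]$.

\emph{Regularity of the products.} Let $u=(1,1,0)/\sqrt2$, and let $q\in[2/5,3/5]$ with $q\ne1/2$. With probability $q$, take $X=\pm u$ with a fair sign. Otherwise take $(\cos\Theta,0,\sin\Theta)$ or $(0,\cos\Theta,\sin\Theta)$ with equal probability. Each $X_k$ has median $0$ and a $16$--Lipschitz inverse distribution function. The variables $X_1^2$ and $X_2^2$ fall on either side of $1/2$ with probability less than $1/2$, so $\bM_{11}=\bM_{22}=1/2$. The products $X_1X_3$ and $X_2X_3$ vanish with probability more than $1/2$, so $\bM_{13}=\bM_{23}=0$. Finally, $X_1X_2$ equals $1/2$ with probability $q$ and is zero otherwise. Thus $\bM_{12}$ jumps from $0$ to $1/2$ as $q$ crosses $1/2$, which contradicts part 2 for $d=3$ and small $\alpha$.

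At the same point, the eigenvalue of the eigenvector $u$ jumps from $1/2$ to $1$. Let the choice $X=\pm u$ be made when a random bit of an $N$--bit string equals one, where $N$ is odd and the string has weight $(N\pm1)/2$. A call to $U$ then costs two queries to the string. Part 1 with $\lambda=1/4$ and $\Lambda=1/3$ would distinguish the two weights with $O(1)$ queries, whereas $\Omega(N)$ are necessary~\cite[Corollary 1.2]{nw}.

\emph{Sparsity of the poisoned matrix.} Let $n=2K$ and $\alpha=K^{-1/2}$, with $K$ large. Take
\[
X=(s\cos\Theta,\ s'\sin\Theta)/\sqrt K,
\]
where $s$ and $s'$ are independent and uniform in $\{\pm1\}^K$. The angle $\Theta$ is independent of them; it is uniform with probability $\alpha$ and equals $\pi/4$ otherwise. The uniform branch alone gives each $X_k$ and each $X_kX_\ell$ density at least $1/\pi$ throughout its range, so we may take $L=\pi$. By symmetry the $m_k$ and the off-diagonal entries of $\bM$ vanish. Hence $\bM=I/n$ and $d=1$.

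Now replace $X$, with probability $\alpha$, by $\pm(1,\dots,1)/\sqrt n$ with a fair sign. The coordinate medians remain $0$, and each product equals $1/n$ with probability at least $\alpha+(1-\alpha)^2/2>1/2$. Every entry of $\bM'$ is therefore $1/n$. Thus $\|\bM-\bM'\|=1-1/n$, while $5\alpha L(d+2)=15\pi/\sqrt K$ tends to zero.

\end{document}
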